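# Error Reduction for Coded-Aperture Phasing Can Have Superpolynomially Many False Attractors

Claude

*Autonomous unpublished manuscript*

Error Reduction (ER) is analyzed for two-dimensional phase retrieval with uniformly random phase masks and a convex sector constraint. In this setting the Difference Map has no false fixed point. It is proved that the same statement for ER fails with high probability when the number \(n\) of pixels is large. With one mask, every bounded object whose values keep a fixed distance from the sector boundary has more false attractors than any fixed power of \(n\). For a class of tapered objects the number is at least \(\exp(cn/\log^8 n)\). With between \(\log^8 n\) and \(n\) masks, every sufficiently spread object, nonnegative ones included, has \(n\) false attractors that are nearly orthogonal to it.

OCIS codes: (100.5070) Phase retrieval; (170.1630) Coded aperture imaging; (050.4865) Optical vortices.

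## 1. Introduction

Phase retrieval asks for an object given only the modulus of its Fourier transform. The classical iterative method is Error Reduction (ER) [1, 2], which projects in turn onto the data and onto the object constraints. ER never increases the residual, but it is well known to stagnate [3]. One possible cause is that the problem is ambiguous, since shifted and twin objects fit the same data. Another is that the residual has local minima even when the solution is unique.

A random mask separates the two causes. Fannjiang [4] proved that one oversampled coded diffraction pattern determines, with high probability, an object whose values lie in a sector. In [5] he deduced that every fixed point of the Difference Map (DM) yields the true object. He left open whether this extends to ER.

The evidence pointed to a positive answer. Experiments showed global convergence, and a partial fixed point theorem was proved [6]. Later, local geometric convergence was established [7]. For Gaussian measurements, alternating projections converge from a random start once the number of measurements is of order \(n^2\) [8]. Recent global guarantees for coded patterns concern convex or overparameterized formulations with many masks [9, 10]. Failure with one mask has been observed numerically in the absence of a constraint on the pixel values [11]. We know of no earlier proof that ER has false attractors for typical random masks.

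In the present work we show that the answer is negative, for two different reasons.

With one mask, the obstruction is topological. The far field has isolated zeros, called vortices, around which its phase winds. Once the residual is small, ER cannot change the winding number along a bright loop. A random mask creates many places where a vortex can be reversed at almost no cost. For objects of bounded contrast inside a sector of positive opening, this gives superpolynomially many false attractors (Theorem 1). For suitably tapered objects it gives almost exponentially many (Theorem 2).

With many masks, the obstruction is a single bright pixel. A phase mask leaves the diffraction pattern of such a pixel flat, and a flat pattern is a locally optimal fit to speckle (Theorem 3).

Both mechanisms have empirical precedents. Fienup and Wackerman [3] and Wackerman and Yagle [12] traced striped reconstructions to zeros of the far field. Crystallographers know the one-peak false minimum as the "uranium atom" solution [13]. Near-solutions obtained by altering an isolated piece of the Fourier transform appear in [14]. The contribution here is to prove that such states are separated from the truth by a barrier and occur with high probability under random masks.

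## 2. Phasing with a random mask

Let \(N\) be even and put
\[
\mathcal N=\{j\in\mathbb Z^2:|j_1|,|j_2|\le N/2\},\qquad n=(N+1)^2,\qquad M=2N+1 .
\]
The mask values \(\mu(j)\) are independent and uniform on the unit circle. The far field of an object \(g\in\mathbb C^{\mathcal N}\) is
\[
Ag(x)=\frac1M\sum_{j\in\mathcal N}\mu(j)g(j)e^{-2\pi i j\cdot x/M},\qquad x\in\mathbb R^2/M\mathbb Z^2 .
\]
The standard oversampled grid is \(\mathcal L=\mathbb Z^2/M\mathbb Z^2\). Restricted to \(\mathcal L\), the map \(A\) is an isometry for the Euclidean norm \(\|\cdot\|\). Also \(|Ag(x)|\le\|g\|\) for every \(x\). We write \(f\) for the true object and \(F=Af\). The data are the values of \(|F|\) on \(\mathcal L\).

The pixel values are confined to the convex sector
\[
\Sigma=\{re^{i\phi}:r\ge0,\ -a\pi\le\phi\le b\pi\},\qquad 0\le a+b\le1,
\]
and we set \(X=\Sigma^{\mathcal N}\). Positivity is the case \(a=b=0\). The *depth* \(d(\zeta)\) of \(\zeta\in\Sigma\) is its distance to the complement of \(\Sigma\). Note that \(d(\zeta)\le|\zeta|\).

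**Proposition 1** ([4], Theorem 4). *Suppose that \(f\in X\) has \(S\) nonzero pixels, not all on one line. With probability at least \(1-n2^{-\lfloor S/2\rfloor}\), every \(g\in X\) with \(|Ag|=|F|\) on \(\mathcal L\) equals \(e^{i\theta}f\) for some real \(\theta\).*

**Remark 1.** Our proofs do not use Proposition 1. It shows that, with high probability, the false attractors found below do not fit the data exactly.

When \(L\) independent masks are used, \(A\) denotes the isometry obtained by stacking the \(L\) single-mask operators and dividing by \(\sqrt L\).

## 3. Error Reduction

Let \(P_o\) be the projection onto \(X\). Let \(\operatorname{sgn}\zeta=\zeta/|\zeta|\), with \(\operatorname{sgn}0=1\). One step of ER and the residual are
\[
g^+=P_oA^*\big(|F|\operatorname{sgn}Ag\big),\qquad R(g)=\big\|\,|Ag|-|F|\,\big\| .
\]

A *trap at level \(r\)* is a connected component of \(\{g\in X:R(g)<r\}\). It is *false* if it contains no object of the form \(e^{i\theta}f\). An *attractor* is a nonempty compact set of fixed points that is Lyapunov stable and attracts one of its neighborhoods in \(X\). We allow sets because of the free global phase.

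**Proposition 2.** *Every trap \(\mathcal T\) is open in \(X\) and is mapped into itself by ER. The minimizers of \(R\) in \(\mathcal T\) form an attractor.*

**Proof.** Openness follows from the convexity of \(X\). Fix \(g\in\mathcal T\), put \(u=\operatorname{sgn}Ag\), and let
\[
Q(h)=\big\|Ah-|F|u\big\|^2=\big\|h-A^*(|F|u)\big\|^2+\text{const}.
\]
Then \(R^2\le Q\), with equality at \(g\), and \(g^+\) minimizes \(Q\) on \(X\). Since \(Q\) is convex, \(R\le R(g)\) on the segment from \(g\) to \(g^+\). Hence \(g^+\in\mathcal T\). Moreover
\[
R(g^+)^2\le R(g)^2-\|g^+-g\|^2 . \tag{1}
\]

For \(r'<r\) the set \(\{g\in\mathcal T:R(g)\le r'\}\) is compact. So \(R\) attains its minimum \(r_*\) over \(\mathcal T\) on a compact set \(\mathcal A\). By (1), \(\mathcal A\) consists of fixed points. The invariant sets \(\{g\in\mathcal T:R(g)<r_*+\eta\}\), \(\eta>0\), form a basis of neighborhoods of \(\mathcal A\). This gives stability.

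For attraction, let \(g_k\) be an orbit. By (1), every limit point of \((g_k,\operatorname{sgn}Ag_k)\) lies in the semialgebraic set
\[
Z=\{(g,u):\ |u|=1,\ |Ag|u=Ag,\ g=P_oA^*(|F|u)\}.
\]
At a point of \(Z\), each of \(g\) and \(u\) minimizes \(\|Ag-|F|u\|^2\) when the other is held fixed. This function equals \(R(g)^2\) on \(Z\), and it therefore has zero derivative along every \(C^1\) curve in \(Z\). A semialgebraic set has finitely many components, each connected by piecewise \(C^1\) curves. So \(R\) takes finitely many values on \(Z\). For small \(\eta\), an orbit starting in \(\mathcal T\) below \(r_*+\eta\) must then have \(R(g_k)\to r_*\), and it approaches \(\mathcal A\). ∎

Thus disjoint false traps contain distinct false attractors. We can now state the main results. In each, the object is fixed and the probability is over the masks.

**Theorem 1.** *Let \(a+b>0\), \(\kappa>0\), and let \(k\ge1\) be an integer. There are \(\delta>0\), depending only on \(k\), and \(c>0\), \(N_0\), depending only on \(k\) and \(\kappa\), with the following property. Let \(N\ge N_0\). Suppose \(f\in X\) satisfies \(|f|\le1\), and \(d(f(j))\ge\kappa\) for all but \(\delta n\) pixels.*

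*Then, with probability at least \(1-e^{-cn}\), ER with one mask has at least \(cn^k\) disjoint false traps. Each contains a point within distance \(Ck\) of \(f\), where \(C\) is absolute. All their points are at distance at least \(1/2\) from every \(e^{i\theta}f\).*

**Remark 2.** Here \(\|f\|\) is of order \(\sqrt n\). So ER can fail from a starting point of relative error \(O(n^{-1/2})\), and the radius of local convergence cannot be a fixed fraction of \(\|f\|\). The exceptional pixels allow the sector condition to be tight.

**Theorem 2.** *Let \(a+b>0\) and \(\kappa>0\). Put \(w=\lfloor N/\log^3N\rfloor\) and \(\alpha(\xi)=\exp(-|\xi|^{1/2})\). Suppose that*
\[
\kappa\,\alpha(j/w)\le d(f(j))\le|f(j)|\le\alpha(j/w),\qquad j\in\mathcal N .
\]
*There is \(c=c(\kappa)>0\) such that, for large \(N\) and with probability at least \(1-1/n\), ER with one mask has at least \(\exp(cn/\log^8n)\) disjoint false traps. All their points are at distance at least \(c\|f\|/\log^4n\) from every \(e^{i\theta}f\).*

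**Remark 3.** The traps of Theorem 2 lie at level \(n^{-2}\). They therefore also show that the inverse problem is badly conditioned for such objects.

**Theorem 3.** *Let \(\Sigma\) be any convex sector, positivity included. Suppose \(f\in X\) satisfies \(\|f\|=1\) and \(\max|f|\le\log^{-4}n\), and let \(\log^8n\le L\le n\). For large \(N\) and with probability at least \(1-1/n\), ER with \(L\) masks has \(n\) disjoint false traps, one for each pixel. Uniformly on these traps,*
\[
R(g)^2=1-\frac\pi4+o(1),\qquad |\langle g,f\rangle|\le\frac{2\|g\|}{\log^3n}.
\]

Throughout the proofs \(N\) is large, and \(c,C\) are positive constants that may change from line to line.

## 4. Vortex traps

Sections 4 and 5 concern one mask. Let
\[
D(x)=M^{-2}\sum_{|l_1|,|l_2|\le N}e^{2\pi il\cdot x/M},\qquad I(x)=\sum_{y\in\mathcal L}D(x-y)^2|F(y)|^2 .
\]
The kernel \(D\) is real and satisfies \(|D|\le1\) and \(\sum_yD(x-y)^2=1\). So \(I(x)\) is a local average of the measured intensity.

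**Proposition 3.** *Let \(\Gamma\) be a closed curve on which*
\[
2r\sqrt{I(x)}+r^2<|F(x)|^2 . \tag{2}
\]
*Then the winding number of \(Ag\) along \(\Gamma\) is defined and constant on each trap at level \(r\). If it differs from that of \(F\), then for every \(\theta\) there is a point of \(\Gamma\) at which \(|Ag-e^{i\theta}F|\ge|F|\).*

**Proof.** The function \(e=|Ag|^2-|F|^2\) has frequencies in \([-N,N]^2\), so \(e(x)=\sum_{y\in\mathcal L}e(y)D(x-y)\). On \(\mathcal L\) we have \(e=2|F|\varrho+\varrho^2\), where \(\varrho=|Ag|-|F|\). By Cauchy–Schwarz,
\[
|e(x)|\le2R(g)\sqrt{I(x)}+R(g)^2 .
\]
By (2), \(Ag\) has no zero on \(\Gamma\) when \(R(g)<r\). Its winding number is then locally constant in \(g\). Finally, if \(|Ag-e^{i\theta}F|<|F|\) on all of \(\Gamma\), the straight homotopy from \(e^{i\theta}F\) to \(Ag\) avoids zero, and the winding numbers agree. ∎

**Remark 4.** This already gives a counterexample under positivity for *every* mask. Let \(e_j\) be the unit object at pixel \(j\). Take \(f=e_0+f'\), with \(f'>0\) and \(\|f'\|\le0.1/M\). Then \(0.9\le M|F|\le1.1\) everywhere, so (2) holds with \(r=0.2/M\). Each \(e_j\) has \(R(e_j)<r\). The winding numbers of \(Ae_j\) around the two generators of the torus are \(-j_1,-j_2\). This gives \(n-1\) false traps, although only for objects dominated by one pixel.

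The next proposition says that any admissible local pattern occurs at a positive fraction of the sites of a speckle field.

**Proposition 4.** *Let \(\mathcal H\) be a complex Hilbert space, \(\Psi\in\mathcal H\) and \(\varepsilon>0\). Let \(V_z:\mathbb C^{\mathcal N}\to\mathcal H\) be linear maps, indexed by \(J\) sites, such that all \(V_z\mu\) have the same law. Let \(V\) be one of them and \(v_j=Ve_j\). Assume:*

1. *\(\sum_j\|v_j\|^2\le B\), and \(\sum_z\|V_zu\|^2\le B\|u\|^2\) for all \(u\).*
2. *Some orthogonal projection \(P\) of rank at most \(d_0\) satisfies \(\sum_j\|(1-P)v_j\|^2\le\varepsilon^2/200\).*
3. *Some \(u_0\) with \(\|u_0\|\le B\) satisfies \(\|Vu_0-\Psi\|\le\varepsilon/4\).*

*There is \(p=p(B,d_0,\varepsilon)>0\) such that, if \(\max_j\|v_j\|\le p\), then with probability at least \(1-e^{-pJ}\) at least \(pJ\) sites satisfy \(\|V_z\mu-\Psi\|<\varepsilon\).*

**Proof.** Let \(\gamma\) be a standard complex Gaussian vector, and let \(Q\) project onto \((\ker PV)^\perp\). Since \(V(1-Q)=(1-P)V(1-Q)\), Markov's inequality gives \(\|V(1-Q)\gamma\|\le\varepsilon/8\) with probability at least \(1/2\). The vector \(Q\gamma\) is independent of this event and has dimension at most \(d_0\). Also \(\|VQ\gamma\|\le\sqrt B\|Q\gamma\|\). Hence the Gaussian measure of the symmetric set \(\{\|V\gamma\|\le\varepsilon/4\}\) is bounded below in terms of \(B,d_0,\varepsilon\).

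Translating a symmetric set by \(u_0\) multiplies its Gaussian measure by at least \(e^{-\|u_0\|^2}\). Therefore
\[
\mathbb P(\|V\gamma-\Psi\|\le\varepsilon/2)\ge p_1(B,d_0,\varepsilon)>0 .
\]

Let \(\varphi(v)=\varphi_0(\|v-\Psi\|^2/\varepsilon^2)\), where \(0\le\varphi_0\le1\) is smooth, equals \(1\) on \([0,1/4]\) and vanishes on \([1,\infty)\). The variables \(\mu(j)\) and \(\gamma_j\) have the same moments of orders one and two. Replacing them one at a time and using Taylor's formula gives
\[
|\mathbb E\varphi(V\mu)-\mathbb E\varphi(V\gamma)|\le C\varepsilon^{-3}\sum_j\|v_j\|^3\le p_1/2
\]
if \(p\) is small.

So \(\sum_z\varphi(V_z\mu)\) has mean at least \(p_1J/2\). By assumption 1 it is Lipschitz in \(\mu\) with constant \(C\sqrt{BJ}/\varepsilon\). A uniform phase is a Lipschitz function of a real Gaussian variable. Gaussian concentration shows that the sum exceeds \(p_1J/4\) with probability at least \(1-\exp(-cp_1^2\varepsilon^2J/B)\). ∎

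**Proof of Theorem 1.** In this proof \(C\) is absolute.

*Step 1: a model vortex.* Let \(\Theta\) be the Fourier transform of a smooth, even probability density supported in \(|\xi|\le1/10\). Then \(\Theta(x)>0.8\) for \(|x|\le1\). Let \(\Psi\) be the \(M\)-periodization of \((x_1+ix_2)\Theta(x)\). By Poisson summation,
\[
\Psi(x)=\frac1M\sum_{j\in\mathcal N}\psi(j)e^{-2\pi ij\cdot x/M},\qquad|\psi(j)|\le C/M, \tag{3}
\]
and \(\overline\Psi\) has an expansion of the same form. The function \(\Psi\) decays faster than any power of the distance to \(0\), uniformly in \(N\). On the unit circle, \(|\Psi|\ge3/4\) and the winding number is \(1\).

For \(y\in\{-N,\dots,N\}^2\) put
\[
W(y)=\frac1{(1+y_1^2)(1+y_2^2)},\qquad\|U\|_W^2=\sum_yW(y)|U(y)|^2 .
\]
For \(|x|\le1\) we have \(D(x-y)^2\le CW(y)\). The same bound holds for the Dirichlet kernel \(D'\) with frequencies in \(\mathcal N\), normalized by \(D'(0)=1\). If \(U\) has frequencies in \(\mathcal N\), interpolating the product \(U(\cdot)D'(\cdot-x)\) at \(x\) gives
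\[
\sup_{|x|\le1}|U(x)|\le C\sum_yW(y)|U(y)|\le C\|U\|_W . \tag{4}
\]

*Step 2: many copies of it.* Call \(z\in\mathcal L\) *good* if \(\|F(z+\cdot)-\Psi\|_W<\varepsilon\). The small number \(\varepsilon\) will depend only on \(k\). Apply Proposition 4 with the norm \(\|\cdot\|_W\) and with \(V_z\mu=F(z+\cdot)\). These fields have the same law, because translation only rotates each \(\mu(j)\).

We have \(\|v_j\|\le C/M\), and assumption 1 follows from Parseval's identity. For assumption 2, let \(P\) be restriction to a box of side \(C/\varepsilon^2\). For assumption 3, take \(u_0=\psi/f\) at the pixels of depth at least \(\kappa\), and \(u_0=0\) elsewhere. Then \(\|u_0\|\le C/\kappa\), and \(\|Vu_0-\Psi\|_W\le C\sqrt\delta\le\varepsilon/4\) for small \(\delta\).

So with probability at least \(1-e^{-cn}\) there are at least \(cn\) good sites. Choose among them a set \(\mathcal J\) of at least \(cn\) sites with mutual distances at least \(\Lambda\). The large number \(\Lambda\) will depend only on \(k\).

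Let \(\Gamma_z\) be the unit circle about \(z\in\mathcal J\). By (4), \(F\) has winding number \(1\) along \(\Gamma_z\) and \(|F|\ge1/2\) there. Also \(I\le C\|F(z+\cdot)\|_W^2\le C\) on \(\Gamma_z\). Hence (2) holds on all these circles with an absolute constant \(r=r_0\).

*Step 3: reversing \(k\) vortices.* Let \(T\subset\mathcal J\) have \(k\) elements. Put \(\Psi_z=\Psi(\cdot-z)\) and \(K_z=\overline\Psi_z-\Psi_z\). By (3) there is an object \(h\) with
\[
Ah=\sum_{z\in T}K_z,\qquad\max|h|\le Ck/M .
\]
Let \(g_T=P_o(f+h)\). Then \(\|g_T-f\|\le\|h\|\le Ck\). For large \(N\) the projection acts only on the exceptional pixels, so \(\|g_T-f-h\|\le Ck\sqrt\delta\).

Since \(F+K_z=\overline\Psi_z+(F-\Psi_z)\), we have
\[
\big||F+K_z|-|F|\big|\le2\min\{|F-\Psi_z|,|\Psi_z|\}.
\]
The sum over \(\mathcal L\) of the square of the right side is at most
\[
4\,\|F(z+\cdot)-\Psi\|_W\Big(\sum_y|\Psi(y)|^2/W(y)\Big)^{1/2}\le C\varepsilon .
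\]
At each grid point, use this estimate for the nearest \(z\in T\). The other \(K_{z'}\) are evaluated at distance at least \(\Lambda/2\) from their centers, and contribute at most \(Ck/\Lambda\) in norm. Therefore
\[
R(g_T)\le C\big(\sqrt{k\varepsilon}+k/\Lambda+k\sqrt\delta\big). \tag{5}
\]
Similarly, on \(\Gamma_z\) the field \(Ag_T\) is within \(C(\varepsilon+k/\Lambda+k\sqrt\delta)\) of \(\overline\Psi_z\) if \(z\in T\), and of \(\Psi_z\) if \(z\in\mathcal J\setminus T\).

Choose \(\varepsilon\), \(\Lambda\) and then \(\delta\) so that this last error is below \(1/2\) and the right side of (5) is below \(r_0\). The winding number of \(Ag_T\) is then \(-1\) on the circles indexed by \(T\) and \(+1\) on the others.

By Proposition 3, different sets \(T\) give different traps at level \(r_0\). Every \(g\) in such a trap satisfies
\[
\|g-e^{i\theta}f\|\ge\sup|Ag-e^{i\theta}F|\ge1/2 .
\]
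There are \(\binom{|\mathcal J|}{k}\ge cn^k\) choices of \(T\). ∎

## 5. Tapered objects

In Theorem 1 each reversal costs a little residual, which limits the number of simultaneous reversals. For a tapered object, the far field is smooth on the scale of the grid. Vortices can then be reversed with no change of modulus, and only a negligible part of the result falls outside \(\mathcal N\). The difficulty is to keep every pixel in the sector.

**Proof of Theorem 2.** Constants may now depend on \(\kappa\). Rescale the far field to
\[
\mathsf F(t)=\frac MwF\Big(\frac{Mt}w\Big)=\frac1w\sum_j\mu(j)f(j)e^{-2\pi i(j/w)\cdot t},\qquad t\in\mathbb R^2/w\mathbb Z^2 .
\]
We write \(\widehat U(\xi)=\int U(t)e^{2\pi i\xi\cdot t}dt\). We use repeatedly that \(\alpha(\xi')\le\alpha(\xi)/\alpha(\xi-\xi')\).

*Step 1: norms and cutoffs.* For a function \(U\) on the unit torus, with Fourier coefficients \(\widehat U(l)\), \(l\in\mathbb Z^2\), put
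\[
[U]_1=\sum_l\frac{|\widehat U(l)|}{\alpha(l)^{1/2}},\qquad
\|U\|_{\mathcal H}^2=\sum_l\frac{|\widehat U(l)|^2}{\alpha(l)^{3/2}},\qquad
[U]_\infty=\sup_l\frac{|\widehat U(l)|}{\alpha(l)} .
\]
Then \(\sup|U|\le[U]_1\le C\|U\|_{\mathcal H}\le C[U]_\infty\), and \([\cdot]_1\) is submultiplicative. The inequality \(\sqrt{r+s}\le\sqrt r+\frac12\sqrt s\), valid for \(0\le s\le r\), gives
\[
[UU']_\infty\le[U]_\infty[U']_1+[U]_1[U']_\infty,\qquad[U^k]_\infty\le k[U]_\infty[U]_1^{k-1}. \tag{6}
\]

Let \(\chi_{r,s}\) be a radial cutoff with values in \([0,1]\), equal to \(1\) for \(|t|\le r/100\) and to \(0\) for \(|t|\ge s/100\). We take it in the Gevrey class of order \(3/2\). This class is closed under products and under composition with entire functions. Its compactly supported members have Fourier transforms bounded by \(Ce^{-c|\xi|^{2/3}}\). Put \(\chi=\chi_{30,40}\) and
\[
\Psi=20(t_1+it_2)\chi_{5,10}+\chi_{25,30}-\chi_{5,10}.
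\]
On the circle \(|t|=0.05\), \(\Psi\) has modulus \(1\) and winding number \(1\). On the annulus \(0.1\le|t|\le0.25\) it equals \(1\).

*Step 2: good cells.* For \(z\in\mathbb Z^2/w\mathbb Z^2\), regard \(U_z=\chi\,\mathsf F(z+\cdot)\) as a function on the unit torus. Then
\[
\widehat U_z(l)=\frac1w\sum_j\mu(j)f(j)e^{-2\pi ij\cdot z/w}\,\widehat\chi(l-j/w). \tag{7}
\]
The squared moduli of the terms in (7) sum to at most \(C\alpha(l)^2\). Apply Hoeffding's inequality for \(|l|\le N\), and use the decay of \(\widehat\chi\) for \(|l|>N\). With probability at least \(1-n^{-2}\),
\[
[U_z]_\infty\le C\sqrt{\log N}\quad\text{for all }z. \tag{8}
\]

Call the cell \(z\) *good* if \(\|U_z-\Psi\|_{\mathcal H}<\varepsilon\), where \(\varepsilon\) is a small absolute constant. We check the assumptions of Proposition 4 for \(V_z\mu=U_z\).

First, \(\|v_j\|_{\mathcal H}^2\le Cw^{-2}\alpha(j/w)^{1/2}\). Parseval's identity in \(z\), followed by Cauchy–Schwarz in each residue class modulo \(w\), gives
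\[
\sum_z|\widehat{V_zu}(l)|^2\le C\sum_j|u(j)f(j)|^2\,|\widehat\chi(l-j/w)| .
\]
Summing against \(\alpha(l)^{-3/2}\) yields assumption 1. Assumption 2 holds with \(P\) the restriction to a fixed large box of indices \(l\). For assumption 3, take \(u_0(j)=\widehat\Psi(j/w)/(wf(j))\). Its norm is bounded, because \(\widehat\Psi\) decays faster than \(\alpha\). The difference \(Vu_0-\Psi\) comes only from frequencies \(j\notin\mathcal N\) and tends to zero in \(\mathcal H\).

So with probability at least \(1-1/n\), both (8) holds and there are \(J\ge cw^2\) good cells. Fix such a mask.

*Step 3: an exact reversal.* On a good cell write \(U=U_z\) and put
\[
\eta=(\chi_{20,25}-\chi_{10,12})(U-1)=(\chi_{20,25}-\chi_{10,12})(U-\Psi).
\]
For small \(\varepsilon\) we have \([\eta]_1\le1/2\) and \(\sup|U-\Psi|\le1/2\). Define
\[
\widetilde U_z=\chi_{12,15}\overline U+(1-\chi_{12,15})\,U\exp\big(-2i\chi_{15,20}\operatorname{Im}\log(1+\eta)\big).
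\]
Note that \(1+\eta=U\) on \(0.12\le|t|\le0.2\). Hence \(\widetilde U_z=\overline U\) for \(|t|\le0.15\), \(\widetilde U_z=U\) for \(|t|\ge0.2\), and \(|\widetilde U_z|=|U|\) everywhere. On the other cells put \(\widetilde U_z=U_z\).

For every cell define
\[
K_z^\pm=\widetilde U_z\exp(\pm i\pi\chi_{20,30}/2)-U_z .
\]
These functions are supported in \(|t|\le0.3\), where \(\chi=1\). Expand the logarithm and the exponential in power series, and apply (6) and (8). This gives \([K_z^\pm]_\infty\le C\sqrt{\log N}\). Since \(\widehat{K_z^\pm}(\xi)=\sum_l\widehat{K_z^\pm}(l)\widehat\chi(\xi-l)\),
\[
|\widehat{K_z^\pm}(\xi)|\le C\sqrt{\log N}\,\alpha(\xi),\qquad\xi\in\mathbb R^2 . \tag{9}
\]

The phase factor in \(K_z^\pm\) serves the following purpose. Wherever \(\widetilde U_z\neq U_z\), it equals \(\pm i\). Therefore, on good and bad cells alike,
\[
\tfrac12(K_z^++K_z^-)=\nu\,\mathsf F(z+\cdot),\qquad\nu=\cos(\pi\chi_{20,30}/2)-1 . \tag{10}
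\]

*Step 4: staying in the sector.* Let \(q=c_0/\log^2N\), with \(c_0\) small. Independently for each cell, add \(K_z^+(\cdot-z)\) to \(\mathsf F\) with probability \(q/2\), add \(K_z^-(\cdot-z)\) with probability \(q/2\), and otherwise do nothing. The resulting field \(\mathsf G\) satisfies \(|\mathsf G|=|\mathsf F|\) everywhere. Write
\[
\mathsf G(t)=\frac1w\sum_{j\in\mathbb Z^2}s(j)e^{-2\pi i(j/w)\cdot t},
\]
and extend \(\mu f\) by zero outside \(\mathcal N\). By (10),
\[
|\mathbb Es(j)-(\mu f)(j)|=q\Big|\sum_l\widehat\nu(l)(\mu f)(j-wl)\Big|\le Cq\,\alpha(j/w).
\]

By (9), each cell contributes at most \(C\sqrt{\log N}\,\alpha(j/w)/w\) to \(s(j)\). The variance of \(s(j)\) is thus at most \(Cq\log N\,\alpha(j/w)^2\). For small \(c_0\), Bernstein's inequality and a union bound show that, with probability tending to one,
\[
|s(j)-\mu(j)f(j)|\le\kappa\,\alpha(j/w)\quad\text{for all }j\in\mathcal N . \tag{11}
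\]
On this event the object \(g=\overline\mu s|_{\mathcal N}\) lies in \(X\).

The discarded coefficients satisfy
\[
\sum_{j\notin\mathcal N}|s(j)|\le Cw\sqrt{\log N}\sum_{j\notin\mathcal N}\alpha(j/w)\le e^{-c\log^{3/2}N}.
\]
So \(R(g)<n^{-2}\), and the rescaled far field of \(g\) is uniformly within \(o(1)\) of \(\mathsf G\).

*Step 5: counting.* For a good cell let \(\Gamma_z\) be the circle \(|t-z|=0.05\). On it \(|F|\ge w/(2M)\) and \(I\le\|f\|^2\le n\), so (2) holds with \(r=n^{-2}\). Let \(T\) be the set of good cells that were modified. The winding number of \(Ag\) along \(\Gamma_z\) is \(-1\) for \(z\in T\) and \(+1\) for the other good cells.

With probability at least \(1/2\), both (11) holds and \(|T|\ge qJ/2\). Any particular set \(T\) of that size has probability at most \(q^{qJ/2}\). By Proposition 3 we obtain at least
\[
\tfrac12q^{-qJ/2}\ge\exp(cn/\log^8n)
\]
different traps.

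Let \(g'\) lie in one of them and fix \(\theta\). For each \(z\in T\), Proposition 3 gives a point of \(\Gamma_z\) at which \(|A(g'-e^{i\theta}f)|\ge w/(2M)\). In the variable \(x\), these points are more than one unit apart. Summing the squares of the translates of (4) gives
\[
\|g'-e^{i\theta}f\|^2\ge c|T|w^2/M^2 .
\]
Since \(|T|\ge cqw^2\) and \(\|f\|^2\le Cw^2\), the right side is at least \(c\|f\|^2/\log^8n\). ∎

## 6. Many masks

We use the following bound for random matrices.

**Proposition 5** ([15], Theorem 3.5). *Let \(\xi\) have independent, mean-zero, variance-one entries bounded by an absolute constant. Let \(\mathcal V\) be a set of matrices, with covering numbers \(\mathsf N(\epsilon)\) in the operator norm. For \(u\ge1\), with probability at least \(1-e^{-u}\),*
\[
\sup_{V\in\mathcal V}\|V\xi\|\le C\Big(\sup_{\mathcal V}\|V\|_{\rm F}+\sqrt u\,\sup_{\mathcal V}\|V\|_{\rm op}+\int_0^\infty\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon\Big).
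\]

It applies to uniform phases by treating real and imaginary parts separately.

**Proof of Theorem 3.** Let \(m=LM^2\), and let \(\langle\cdot\rangle\) denote the average over the \(m\) samples. Put \(\beta=\sqrt m|Af|\), so that \(\langle\beta^2\rangle=1\).

Fix a pixel \(j_0\). For an object \(h\) with \(h(j_0)=0\), put \(H=Ah/Ae_{j_0}\). Since \(|Ae_{j_0}|=m^{-1/2}\), we have \(\langle|H|^2\rangle=\|h\|^2\). For \(g=\tau(e_{j_0}+h)\) with \(\tau\in\mathbb C\),
\[
R(g)^2=1+|\tau|^2(1+\|h\|^2)-2|\tau|\langle\beta|1+H|\rangle\ \ge\ 1-\frac{\langle\beta|1+H|\rangle^2}{1+\|h\|^2}. \tag{12}
\]

*Step 1: four estimates.* We claim that with probability at least \(1-1/n\), for all \(j_0\) and \(h\):

- (a) \(\max\beta\le C\sqrt{\log n}\), and \(\bar\beta:=\langle\beta\rangle=\sqrt\pi/2+o(1)\).
- (b) \(|\langle\beta H\rangle|\le C\|h\|\log^{-7/2}n\).
- (c) \(\langle\beta(\operatorname{Im}H)^2\rangle\le(2^{-1/2}+o(1))\|h\|^2\).
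- (d) \(\langle1_S|H|^2\rangle\le C\|h\|^2/\log n\) for every set \(S\) of at most \(\delta m\) samples, where \(\delta=\log^{-5}n\).

Part (a) follows from Hoeffding's inequality and the central limit theorem.

For (b) and (c), consider one sample. There
\[
\beta=\Big|\sum_jf(j)\zeta_j\Big|,\qquad H=\overline\zeta_{j_0}\sum_jh(j)\zeta_j,
\]
with independent uniform phases \(\zeta_j\). Let \(\beta'\) be \(\beta\) with the term \(j_0\) removed, so that \(|\beta-\beta'|\le\log^{-4}n\). Averaging over \(\zeta_{j_0}\) gives
\[
\mathbb E\beta'H=0,\qquad\mathbb E\beta'(\operatorname{Im}H)^2=\tfrac12\mathbb E\beta'|H|^2 .
\]
Expanding the fourth moment gives \(\mathbb E\beta'^2|H|^2\le\|h\|^2+|\langle f,h\rangle|^2\le2\|h\|^2\). By Cauchy–Schwarz, \(\mathbb E\beta'|H|^2\le\sqrt2\|h\|^2\). So (b) and (c) hold in expectation.

Now average over the samples of one mask. The resulting linear functional in (b) has norm at most \(1\). The real quadratic form in (c) has norm at most \(C\sqrt{\log n}\), once \(\beta\) is truncated at the level in (a). Different masks are independent. The matrix Hoeffding inequality [16] bounds the two deviations in norm by \(C\sqrt{\log n/L}\) and \(C\log n/\sqrt L\), outside an event of probability \(n^{-3}\). A union bound over \(j_0\) proves (b) and (c).

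For (d), by duality it suffices to show that \(\|A^*y\|\le C\log^{-1/2}n\) for all unit vectors \(y=(y_l(x))\) with at most \(\delta m\) nonzero entries. Here \(l\) indexes the masks \(\mu_l\), and
\[
(A^*y)(j)=\sum_l\overline{\mu_l(j)}\,v_{jl}(y),\qquad v_{jl}(y)=m^{-1/2}\sum_xy_l(x)e^{2\pi ij\cdot x/M}.
\]
Thus \(A^*y=V_y\overline\mu\), where the rows of \(V_y\) have disjoint supports. We have
\[
\|V_y\|_{\rm F}\le L^{-1/2},\qquad
\|V_y\|_{\rm op}=\max_j\Big(\sum_l|v_{jl}(y)|^2\Big)^{1/2}\le\frac{\|y\|_1}{\sqrt m}\le\sqrt\delta .
\]

We bound the covering numbers by Maurey's sampling argument. The vector \(y\) is a convex combination of \(0\) and of coordinate vectors multiplied by \(\pm\sqrt{2\delta m}\) or \(\pm i\sqrt{2\delta m}\). Average \(K\) independent draws from this combination. By Hoeffding's inequality for vectors and a union bound over \(j\), some such average \(y'\) has \(\|V_{y-y'}\|_{\rm op}\le C\sqrt{\delta\log n/K}\). There are at most \((4m+1)^K\) averages, and \(m\le4n^2\). Hence
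\[
\log\mathsf N(\epsilon)\le C\delta\epsil^{-2}\log^2n .
\]
For \(\epsilon\le1/m\) use instead the volume bound \(\log\mathsf N(\epsilon)\le Cm\log(3/\epsilon)\). Proposition 5 with \(u=3\log n\) now gives
\[
\|A^*y\|\le C\big(L^{-1/2}+\sqrt\delta\log^2n\big)\le C\log^{-1/2}n .
\]

*Step 2: the barrier.* Put \(s=\log^{-3}n\) and \(\eta=\log^{-1/2}n\), and let \(\|h\|\le s\). The inequality \(|H|>\eta\) holds on at most a fraction \(s^2/\eta^2=\delta\) of the samples. On those samples we use
\[
|1+H|\le1+\operatorname{Re}H+\tfrac12|H|^2,
\]
and on the others
\[
|1+H|\le1+\operatorname{Re}H+\frac{(\operatorname{Im}H)^2}{2(1-\eta)} .
\]
By (a)–(d),
\[
\langle\beta|1+H|\rangle\le\bar\beta+C\|h\|\log^{-7/2}n+(2^{-3/2}+o(1))\|h\|^2 . \tag{13}
\]
When \(\|h\|=s\), the middle term is \(o(s^2)\). Since \(\sqrt\pi/4-2^{-3/2}>1/12\), we obtain
\[
\frac{\langle\beta|1+H|\rangle}{\sqrt{1+s^2}}\le\bar\beta-\frac{s^2}{12}.
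\]

Let \(r^2=1-\bar\beta^2+s^2/10\), and consider the open cone
\[
\mathcal C_{j_0}=\{\tau(e_{j_0}+h):\ \tau\ne0,\ h(j_0)=0,\ \|h\|<s\}.
\]
By (12), and because \(R(0)=1\), we have \(R\ge r\) on its boundary. For any unit \(\zeta\in\Sigma\), the object \(\bar\beta\zeta e_{j_0}\) lies in \(X\cap\mathcal C_{j_0}\) and has \(R^2=1-\bar\beta^2<r^2\). Its trap at level \(r\) is therefore contained in \(\mathcal C_{j_0}\).

The \(n\) cones are disjoint. On each of them \(|\langle g,f\rangle|\le(\max|f|+s)\|g\|\le2s\|g\|\), so the traps are false. Finally, (12), (13) and the value of \(r\) give \(R^2=1-\pi/4+o(1)\) on every trap. ∎

## 7. Conclusions

The fixed point theorem of [5] does not extend to Error Reduction. A random mask makes the solution unique, but the residual still has attracting false minima. With one mask they come from reversed vortices, and with many masks from a single bright pixel. The traps are components of sublevel sets, so they also confine any method that decreases \(R\) along a continuous path in \(X\).

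The results have limits. Theorems 1 and 2 need a sector of positive opening. The false traps of Theorem 1 come close to the object in relative terms, while those of Theorem 2 have very small residual. Theorem 3 gives errors and residuals of order one, under positivity too, but it needs many masks. All three theorems are asymptotic in \(N\), and none describes a random starting point. They are thus consistent with the successful experiments in [6].

Two questions remain open here. One is whether a nonnegative object of bounded contrast has false attractors with a single mask. The other is whether the count in Theorem 1 can be raised to \(e^{cn}\). That would require control of the residual near each vortex separately, whereas the proof above bounds only its total.
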